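# Curvature and Dual Dimension Add: Optimal Linear Oracle Complexity of Bilevel and Saddle Point Problems without a Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider simple bilevel problems over a compact convex set that is accessible only through linear minimisation. Each objective is the maximum of a family of smooth convex functions which depends concavely on a finite-dimensional parameter. This covers convex–concave saddle point problems and infinite families of constraints. Let $m$ be the dual dimension, $C$ the affine-invariant curvature and $B$ the range of the functions. We prove that $O(C/\epsilon+m\log(B/\epsilon))$ oracle calls give accuracy $\epsilon$ at both levels, and we prove a matching lower bound for all randomised algorithms. Earlier approaches need either the product of these two terms or order $1/\epsilon^2$ calls. For composite objectives in Euclidean space, we attain the same bound together with the optimal number of gradient evaluations.

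## 1 Introduction

### 1.1 Problem Description

Let $S\subset\mathbb R^n$ be compact and convex. We study the problem

$$\min_x\ f_{\rm upper}(x)\quad\text{s.t.}\quad x\in\arg\min_{z\in S}f_{\rm lower}(z),\tag{1}$$

in which both objectives are worst cases:

$$f_{\rm lower}(x)=\max_{p\in P_{\rm lower}}\mathcal L_{\rm lower}(x,p),\qquad f_{\rm upper}(x)=\max_{p'\in P_{\rm upper}}\mathcal L_{\rm upper}(x,p').$$

The two families are convex and smooth in $x$. They are concave, but possibly nonsmooth, in the parameter. We call

$$m:=\dim P_{\rm lower}+\dim P_{\rm upper}+1$$

the *dual dimension*. When $f_{\rm upper}$ is constant, (1) is a convex–concave saddle point problem.

The set $S$ is known only through a linear minimisation oracle (LMO). We ask how many calls to this oracle are needed, independently of $n$.

### 1.2 Related Literature

Our starting point is the report of Giang [9], which treats $m=1$ in an arbitrary norm. Building on Jiang et al. [16], it obtains the rate $O(1/K)$ at both levels from *supports* $\beta_k$ that approach the lower-level optimal value from above. Each iteration minimises a linear function over $S$ intersected with a moving half-space.

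To reduce this cost, [9] adopts the cache and weak separation oracle of Braun et al. [4]. However, a point cached for one half-space need not lie in the next, and no saving is proved. With the LMO of $S$ alone, Giang-Tran et al. [10] obtain the rate $O(K^{-1/2})$.

For larger $m$, the dimension-free results known to us follow two routes.

- **Smoothing and primal–dual updates.** These need order $\epsilon^{-2}$ calls, up to logarithms [5, 18, 19]. This order is optimal for nonsmooth problems of unrestricted dimension [18].
- **A stronger oracle.** For composite objectives, Vladarean et al. [25] solve $O(C/\epsilon)$ nonsmooth linearised problems over $S$. They note that each can be treated by a dual cutting-plane method. With the centre of gravity method, the total is of order $(C/\epsilon)\cdot m\log(B/\epsilon)$.

Other projection-free saddle point methods appear in [6, 11, 12]. Halbey et al. [14] obtain logarithmic dependence on $1/\epsilon$, at a cost quadratic in $n$. Fomin and Gasnikov [8] avoid accurate inner solves for saddle point problems with a low-dimensional block, in a model where projections are free.

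### 1.3 Contribution and Outline

We determine how much a cache can save: it turns the product above into a sum.

1. In Section 3 we solve (1) with $O(C/\epsilon+m\log(B/\epsilon))$ weak separation calls over $S$. No norm and no Lipschitz constant of the objectives enters the bound. For Hölder gradients of order $\nu$, the first term becomes $(C/\epsilon)^{1/\nu}$.
2. In Section 4 we minimise a composite objective in Euclidean space with the same number of calls and only $O(1+\sqrt{C/\epsilon})$ first-order evaluations.
3. In Section 5 we show that the bound of Section 3 is optimal for every $m\ge2$, among all randomised algorithms.

The method keeps one conditional gradient iterate for each dual point and queries the average of their gradients under a log-concave measure. A nonlinear form of Grünbaum's inequality [13], proved in Section 2, shows that one answer helps a quarter of these iterates at once.

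## 2 Preliminaries

### 2.1 Assumptions and Definitions

Fix $C\ge0$ and $\nu\in(0,1]$.

**Definition 1.** Let $\Lambda$ be a compact convex set. A function $\mathcal L:\mathbb R^n\times\Lambda\to\mathbb R$ is *admissible* if it is convex in $x$ and concave in $\lambda$, if $\mathcal L$ and its $x$-gradient $\nabla\mathcal L$ are continuous, and if

$$\mathcal L(x+\alpha(v-x),\lambda)\le\mathcal L(x,\lambda)+\alpha\langle\nabla\mathcal L(x,\lambda),v-x\rangle+\tfrac C2|\alpha|^{1+\nu}\tag{2}$$

for all $x,v\in S$, $\lambda\in\Lambda$ and $\alpha\in[-1,1]$.

Suppose the gradients are $L$-Lipschitz in some norm in which $S$ has diameter $D$. Then (2) holds with $\nu=1$ and $C=LD^2$. Unlike the usual curvature constant [15], condition (2) allows negative $\alpha$, so it also concerns points outside $S$.

**Assumption 1.**

1. $S$ is compact and convex, and a point $x_0\in S$ is given.
2. $\mathcal L_{\rm lower}$ and $\mathcal L_{\rm upper}$ are admissible.
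3. Both take values in $[0,B]$ when $x\in S$. The numbers $C,\nu,B$ are known.

**Definition 2.** Let $f^*_{\rm lower}=\min_Sf_{\rm lower}$, and let $f^*_{\rm upper}$ be the value of (1). An *$\epsilon$-solution* is a point $x\in S$ with $f_{\rm lower}(x)\le f^*_{\rm lower}+\epsilon$ and $f_{\rm upper}(x)\le f^*_{\rm upper}+\epsilon$.

In Sections 3 and 5 the functions are known, and only calls to the oracle for $S$ are counted. Section 4 also counts first-order evaluations. As in the centre of gravity method, other computations, including integrals, are treated as exact and free.

### 2.2 Weak Separation Oracle

Given an affine function $G$ and a number $\eta$, the oracle $\mathrm{Sep}_S(G,\eta)$ does one of two things. In a *positive* call it returns $v\in S$ with $G(v)>\eta$. In a *negative* call it reports that $G\le\eta$ on $S$. This is the oracle of [4] with accuracy one, and a single LMO call implements it.

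### 2.3 Log-concave Measures

**Theorem 2.1** (Prékopa–Leindler; see [24]). *Let $g_0,g_1,g_2\ge0$ be measurable on $\mathbb R^d$, with $g_0(\frac{a+b}2)^2\ge g_1(a)g_2(b)$ for all $a,b$. Then $(\int g_0)^2\ge\int g_1\int g_2$. Moreover, integrating a log-concave function over some of its variables gives a log-concave function of the others.*

Let $\Lambda$ be compact and convex, of dimension at most $m$. Let $\pi$ be the uniform probability measure on $\Lambda$ within its affine hull. For a continuous concave $\varphi$ and $c>0$, put

$$M=\max_\Lambda\varphi,\qquad Z(\varphi)=\int e^{c\varphi}\,d\pi,\qquad d\mu=\frac{e^{c\varphi}}{Z(\varphi)}\,d\pi .$$

The first two estimates below are standard in simulated annealing [17].

**Lemma 2.2.**

(a) *$\mathbb E_\mu\varphi\ge M-m/c$.*

(b) *If $M\ge0$ and $\varphi\ge-B$, then $\log Z(\varphi)\ge-m-m\log(1+cB/m)$.*

(c) *If $\varphi^+\le\varphi$ and $\mu\{\varphi^+\le\varphi-1/c\}\ge1/4$, then $\log Z(\varphi^+)\le\log Z(\varphi)-1/6$.*

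*Proof.* Contract $\Lambda$ towards a maximiser by a factor $s\in(0,1]$. Concavity gives

$$\log Z(\varphi)\ge m\log s+\log\int e^{c(1-s)M+cs\varphi}\,d\pi,$$

with equality at $s=1$. The derivative of the right side at $s=1$ is therefore nonnegative, which is (a). The choice $s=m/(m+cB)$ gives (b). Part (c) follows from $\frac34+\frac1{4e}\le e^{-1/6}$. □

Grünbaum's inequality concerns linear functions. The next lemma allows nonlinear ones.

**Lemma 2.3.** *If $\rho$ is continuous and $c\varphi+\rho$ is concave, then $\mu\{\rho\ge\mathbb E_\mu\rho-1\}\ge1/4$.*

*Proof.* Let $X=\rho(\lambda)+\xi$, where $\lambda\sim\mu$ and $\xi$ is an independent exponential variable of mean one. Then

$$\Psi(a):=\mathbb P(X\ge a)=\mathbb E_\mu\min\{1,e^{\rho-a}\}=\frac1{Z(\varphi)}\int e^{\min\{c\varphi,\ c\varphi+\rho-a\}}\,d\pi .$$

The exponent is jointly concave in $(\lambda,a)$, so $\log\Psi$ is concave by Theorem 2.1.

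We now use a classical argument for increasing hazard rates [1]. Since $X$ has no atoms, $\Psi(X)$ is uniform on $(0,1)$. Jensen's inequality gives $\log\Psi(\mathbb EX)\ge\mathbb E\log\Psi(X)=-1$.

Let $w$ be the probability in the statement. As $\mathbb EX=\mathbb E_\mu\rho+1$, we obtain

$$e^{-1}\le\Psi(\mathbb E_\mu\rho+1)\le w+(1-w)e^{-2}.$$

Hence $w\ge1/(e+1)>1/4$. □

### 2.4 Motivating Example – Worst-group Regression

The regression problem of [9] minimises a validation loss over the minimisers of a training loss on an $\ell_1$ ball. Split both data sets into groups and replace each loss by that of its worst group. This gives (1), with two simplices as parameter sets. We may measure curvature in the $\ell_1$ norm, where $L$ is a largest squared column norm rather than a largest eigenvalue.

Constraints also fit the model. A feasible matrix inequality $A(x)\preceq0$, with $A$ smooth and matrix-convex, is the lower level given by $\operatorname{tr}(pA(x))$ over $\{p\succeq0:\operatorname{tr}p\le1\}$, up to an additive constant.

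The dependence on the parameter need not be linear. For instance, $\sum_kw_k(p)f_k(x)$ is allowed when the weights $w_k\ge0$ are concave and the losses $f_k\ge0$ are convex and smooth. The number of terms does not affect $m$.

## 3 Gibbs Conditional Gradient-based Bilevel Optimisation Method

### 3.1 Proposed Method

Let $\mathcal L$ be admissible and let $V\subseteq S$ be a polytope, the convex hull of the cache. Define

$$\varphi(\lambda)=\min_{x\in V}\mathcal L(x,\lambda),\qquad r_v(\lambda)=\langle\nabla\mathcal L(x(\lambda),\lambda),x(\lambda)-v\rangle,\qquad G(v)=\mathbb E_\mu r_v,\tag{3}$$

where $x(\lambda)$ is a Borel choice of minimiser. The function $\varphi$ is continuous and concave, and $M,Z,\mu$ are as in Section 2.3. The averaged gap $G$ is affine in $v$. Put

$$c(\eta)=\frac4\eta\Big(m+(2C/\eta)^{1/\nu}\Big).$$

To join the two levels, we use the $m$-dimensional compact convex set

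$$\Lambda=\{\lambda=(t,\ tp',\ (1-t)p):\ t\in[0,1],\ p'\in P_{\rm upper},\ p\in P_{\rm lower}\}.$$

For a support $\beta$ and a level $\tau$, let

$$\mathcal L(x,\lambda)=t\,(\mathcal L_{\rm upper}(x,p')-\tau)+(1-t)(\mathcal L_{\rm lower}(x,p)-\beta).\tag{4}$$

As a function of $\lambda$, this is a sum of perspectives of bounded continuous concave functions. It is therefore admissible. By the minimax theorem,

$$M=\min_{x\in V}\max\{f_{\rm upper}(x)-\tau,\ f_{\rm lower}(x)-\beta\}.\tag{5}$$

Write $\delta_j=2^{-j}B$. As in [9], the method takes a sequence of supports as input. We require

$$f^*_{\rm lower}\le\beta_j\le\min\{B,\ f^*_{\rm lower}+\delta_j\},\qquad j\ge0.\tag{6}$$

**Algorithm 1: Gibbs conditional gradient-based bilevel optimisation (GCG-BiO).**

**Data:** supports $\{\beta_j\}$. **Result:** sequence $\{x_j\}$.

Set $V\leftarrow\{x_0\}$ and $\tau\leftarrow0$. For stages $j=1,2,\dots$:

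1. Set $\beta\leftarrow\beta_j$, $\eta\leftarrow\delta_j/3$ and $c\leftarrow c(\eta)$.
2. While $M>\delta_j$, call $\mathrm{Sep}_S(G,\eta)$.
   - If it returns $v$, set $V\leftarrow\operatorname{conv}(V\cup\{v\})$.
   - Otherwise set $\tau\leftarrow\tau+\eta/\bar t$, where $\bar t=\mathbb E_\mu t>0$.
3. Output a minimiser $x_j$ in (5).

Optimising over stored points goes back to Dantzig and Wolfe [7]. The update of $\tau$ is an inexact Newton step of the kind used in [5].

The algorithm also has a *single-level mode*, with $\Lambda=P_{\rm lower}$, $t\equiv1$ and $\mathcal L=\mathcal L_{\rm lower}-\tau$. This mode needs no supports. All arguments below apply to it, with $f_{\rm lower}$ in the role of $f_{\rm upper}$ and the terms containing $\beta$ deleted.

**Lemma 3.1.** *Under Assumption 1 and (6), we always have $\tau\le f^*_{\rm upper}$.*

*Proof.* The claim holds initially. Let $x^*$ solve (1), and consider a negative call. By (6) and convexity,

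$$t(f^*_{\rm upper}-\tau)\ge\mathcal L(x^*,\lambda)\ge\varphi(\lambda)-r_{x^*}(\lambda).$$

Take expectations. Lemma 2.2(a) and $G(x^*)\le\eta$ give $\bar t(f^*_{\rm upper}-\tau)\ge3\eta-\eta/4-\eta>\eta$. □

### 3.2 Convergence Analysis

We show that every call lowers $\log Z$ by a constant. For a positive call we know only that $r_v$ has a large mean, and this could in principle come from a set of tiny measure. We exclude that by examining a step *away* from $v$.

**Lemma 3.2.** *Let $\mathcal L$ be admissible, let $c\ge c(\eta)$, and let $v\in S$ satisfy $G(v)\ge\eta$. Then adding $v$ to $V$ lowers $\log Z$ by at least $1/6$.*

*Proof.* Let $\alpha$ be the largest number in $(0,1]$ with $C\alpha^\nu\le\eta/2$. Then $c\alpha\eta\ge4$. Define

$$\psi(\lambda)=\min_{x\in V}\mathcal L(x+\alpha(x-v),\lambda).$$

This function is continuous and concave. We claim that

$$\alpha r_v\le\psi-\varphi\le\alpha r_v+\tfrac C2\alpha^{1+\nu}.\tag{7}$$

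The upper bound is (2) at $x(\lambda)$ with step $-\alpha$. For the lower bound, convexity gives, for every $x\in V$,

$$\mathcal L(x+\alpha(x-v),\lambda)\ge\varphi(\lambda)+(1+\alpha)\langle\nabla\mathcal L(x(\lambda),\lambda),x-x(\lambda)\rangle+\alpha r_v(\lambda).$$

The inner product is nonnegative because $x(\lambda)$ is optimal over $V$. This proves (7).

Apply Lemma 2.3 to $\rho=c(\psi-\varphi)$. On a set of $\mu$-measure at least $1/4$,

$$\alpha r_v+\tfrac C2\alpha^{1+\nu}\ge\psi-\varphi\ge\mathbb E_\mu(\psi-\varphi)-\tfrac1c\ge\alpha\eta-\tfrac1c .$$

Let $\varphi^+\le\varphi$ correspond to the enlarged polytope. That polytope contains $x(\lambda)+\alpha(v-x(\lambda))$. On the same set, (2) therefore gives

$$\varphi-\varphi^+\ge\alpha r_v-\tfrac C2\alpha^{1+\nu}\ge\alpha\eta-C\alpha^{1+\nu}-\tfrac1c\ge\tfrac{\alpha\eta}2-\tfrac1c\ge\tfrac1c .$$

Lemma 2.2(c) completes the proof. □

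**Lemma 3.3.** *Each update of $\tau$ lowers $\log Z$ by at least $1/6$.*

*Proof.* The update subtracts the nonnegative affine function $\rho=c\eta t/\bar t$ from $c\varphi$. Its mean is $c\eta\ge4$. Apply Lemma 2.3 and then Lemma 2.2(c). □

**Theorem 3.4.** *Suppose that Assumption 1 holds. Run Algorithm 1 in single-level mode, with outputs $y_j$ and $y_0=x_0$. After each of its stages, run the same stage of a second copy on (1), with $\beta_j=f_{\rm lower}(y_j)$. Then*

$$f_{\rm lower}(x_j)\le f^*_{\rm lower}+2\delta_j,\qquad f_{\rm upper}(x_j)\le f^*_{\rm upper}+\delta_j,$$

*and the two copies produce $x_j$ within*

$$1300\Big(m(j+1)+(6C/\delta_j)^{1/\nu}\Big)$$

*oracle calls. In particular, for $0<\epsilon\le B/2$, an $\epsilon$-solution is found with*

$$O\Big((C/\epsilon)^{1/\nu}+m\log(B/\epsilon)\Big)$$

*calls, where the constant depends only on $\nu$.*

*Proof.* At the end of stage $j$ we have $M\le\delta_j$. For the first copy, (5) and Lemma 3.1 then give (6). For the second copy, they give the two error bounds.

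It remains to count the calls of either copy. Put $c_i=c(\delta_i/3)$ and

$$A_i=(6C/\delta_i)^{1/\nu},\qquad T_i=c_i\delta_i=12(m+A_i).$$

Regard the initial state, with $c=c_0$ and $\beta=\beta_0$, as the end of stage 0. There $\varphi\le\delta_0$, so $\log Z\le T_0$.

*Between stages.* At the end of stage $i-1$ we have $\varphi\le\delta_{i-1}$. The change of support raises $\varphi$ by at most $\delta_{i-1}$. Thus $c\varphi$, and hence $\log Z$, rises by at most

$$(c_i-c_{i-1})\delta_{i-1}+c_i\delta_{i-1}\le4T_i.$$

*Within a stage.* Each call lowers $\log Z$ by at least $1/6$, by Lemmas 3.2 and 3.3. Just before a call in stage $i\le j$ we have $M>0$. We also have $\varphi\ge-B$, because $\beta,\tau\le B$. Lemma 2.2(b) gives

$$\log Z\ge-m-m\log(1+2^iT_i/m)\ge-m(j+1)-T_j .$$

Every stage is therefore finite. Since $\sum_{i\le j}A_i\le2A_j$, the number of calls through stage $j$ is at most

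$$1+6\Big(4\sum_{i=0}^jT_i+m(j+1)+T_j\Big)\le650\big(m(j+1)+A_j\big).\qquad\square$$

**Corollary 3.5.** *After $K$ calls, both errors of the latest output are at most $O(CK^{-\nu}+B\,2^{-K/(2600m)})$. Every accumulation point of $\{x_j\}$ solves (1).*

*Proof.* If $x_j$ is the latest output, the bound of Theorem 3.4 for stage $j+1$ is at least $K$. One of its two terms is then at least $K/2$, which bounds $\delta_j$. The second claim follows from the error bounds and continuity. □

**Remark 3.1.** Dividing each level by its own target accuracy gives, for $\nu=1$ and in the obvious notation,

$$O\Big(\frac{C_{\rm lower}}{\epsilon_{\rm lower}}+\frac{C_{\rm upper}}{\epsilon_{\rm upper}}+m\log\frac B{\min\{\epsilon_{\rm lower},\epsilon_{\rm upper}\}}\Big)$$

calls. If the lower-level family is affine in $x$, its accuracy enters only through the logarithm.

## 4 Acceleration for Composite Objectives

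### 4.1 Proposed Method

Algorithm 1 uses the gradient at every point $x(\lambda)$. For composite objectives in Euclidean space, very few gradients are enough.

**Assumption 2.**

1. The norm is Euclidean, $S$ is compact and convex with diameter at most $D$, and $x_0\in S$ is given.
2. $f(x)=\max_{\lambda\in\Lambda}\{\sum_{i=1}^m\lambda_if_i(x)-h(\lambda)\}$. Here $\Lambda$ is a known closed convex subset of the probability simplex, and $h$ is a known continuous convex function.
3. Each $f_i$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, where $L>0$.
4. The expression in braces lies in $[0,B]$ on $S\times\Lambda$.

Let $x^*$ minimise $f$ over $S$, and put $f^*=f(x^*)$. We discard coordinates that vanish identically on $\Lambda$.

A *first-order call* at $z$ returns all $f_i(z)$ and $\nabla f_i(z)$. It supplies the majorants

$$q_i^z(x)=f_i(z)+\langle\nabla f_i(z),x-z\rangle+\tfrac L2\|x-z\|^2 .$$

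Identify the quadratic $b+\frac L2\|x-w\|^2$ with the pair $(w,b)$. It majorises $f_i$ exactly when $f_i(w+s)\le b+\frac L2\|s\|^2$ for all $s$, and this condition is convex in $(w,b)$. Hence the convex hull $\mathcal K_i$ of the pairs collected so far consists of majorants of $f_i$.

A *state* is a polytope $V\subseteq S$ together with a model $q\in\prod_i\mathcal K_i$. We apply (3) to $\sum_i\lambda_iq_i(x)-h(\lambda)$, which is admissible with $\nu=1$ and $C=LD^2$. We also write

$$\Phi=\tfrac1c\log Z,\qquad y=\mathbb E_\mu x(\lambda),\qquad\bar\lambda=\mathbb E_\mu\lambda,\qquad d\mu_i=\frac{\lambda_i}{\bar\lambda_i}\,d\mu,\qquad\bar x_i=\mathbb E_{\mu_i}x(\lambda).$$

The tangent of $q_i$ at $\bar x_i$ is the affine function $a_i(x)=q_i(x)-\frac L2\|x-\bar x_i\|^2$.

**Procedure Correct.** Choose $q\in\prod_i\mathcal K_i$ to minimise $\Phi$, and call $\mathrm{Sep}_S(G,\eta)$. If the call is positive, add the returned point to $V$ and repeat. Otherwise stop.

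For $0<\epsilon\le B/2$, let $J=\lceil\log_2(B/\epsilon)\rceil$ and $R=mJ+LD^2/\delta_J$. Stage $j$ uses the parameters

$$\eta=\frac{\delta_j}6,\quad\omega=2^{-(J-j)/4},\quad c=\frac4\eta\Big(m+\omega R+\frac{2LD^2}\eta\Big),\quad\theta=\sqrt{\frac\eta{LD^2}},\quad N=\Big\lceil\frac{60}{\omega\theta}\Big\rceil .$$

**Algorithm 2: Accelerated Gibbs conditional gradient method.**

**Data:** accuracy $\epsilon$. **Result:** a point of $S$.

Set $V\leftarrow\{x_0\}$, $\mathcal K_i\leftarrow\{q_i^{x_0}\}$ and $\tau\leftarrow0$. For stages $j=1,\dots,J$:

1. Run Correct. If $\eta\ge LD^2$, set $\tau\leftarrow M-3\eta$.
2. While $M>\tau+\delta_j$, run a *round*. Set $u\leftarrow x_0$ and repeat the following step $N$ times, ending the stage as soon as $M\le\tau+\delta_j$.
   - Make a first-order call at $z=(1-\theta)y+\theta u$, update each $\mathcal K_i$, and run Correct.
   - In the new state, form the affine function $\Gamma(x)=\sum_i\bar\lambda_i\big(f_i(z)+\langle\nabla f_i(z),x-z\rangle-a_i(x)\big)$.
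   - Set $u\leftarrow u-\nabla\Gamma/(\theta L)$.

   If the stage has not ended after $N$ steps, the round *fails*, and we set $\tau\leftarrow\tau+\eta$.

Finally, return a minimiser over $V$ of $\max_\lambda\{\sum_i\lambda_iq_i(x)-h(\lambda)\}$.

The points $z$ and $u$ follow Nesterov's acceleration [23], which Lan and Zhou [20] combined with linear minimisation. Here all steps share the single decreasing potential $\Phi$, so the dual search is never restarted.

### 4.2 Convergence Analysis

**Lemma 4.1.** *When Correct stops:*

(a) *$a_i\le q'$ on $\mathbb R^n$ for every $q'\in\mathcal K_i$;*

(b) *$\sum_i\bar\lambda_ia_i(x)-h(\bar\lambda)\ge M-2\eta$ for every $x\in S$.*

*Proof.* (a) Write $q_i=(w_i,b_i)$ and $\gamma_i=\nabla a_i=L(\bar x_i-w_i)$. The minimiser $x(\lambda)$ is unique, so the envelope theorem gives $\partial_{b_i}\Phi=\bar\lambda_i$ and $\nabla_{w_i}\Phi=-\bar\lambda_i\gamma_i$. Since $q$ is optimal, $(w_i,b_i)$ minimises $b-\langle\gamma_i,w\rangle$ over $\mathcal K_i$. Up to a constant, this expression equals $\min_x(q'-a_i)(x)$ for $q'=(w,b)$. That minimum is zero when $q'=q_i$.

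(b) By Jensen's inequality under each $\mu_i$,

$$\sum_i\bar\lambda_ia_i(x)\ge\mathbb E_\mu\sum_i\lambda_i\Big(q_i(x)-\tfrac L2\|x-x(\lambda)\|^2\Big)=\mathbb E_\mu(\varphi+h-r_x).$$

Now use $\mathbb E_\mu\varphi\ge M-\eta/4$, $\mathbb E_\mu h\ge h(\bar\lambda)$ and $G(x)\le\eta$. □

The next proof uses the method of Maurey [21] and Bobkov and Ledoux [2]. We write $\mathrm{KL}$ for relative entropy.

**Lemma 4.2.** *In every state, every probability measure $\mu'$ on $\Lambda$ satisfies*

$$L\,\|\mathbb E_{\mu'}x(\lambda)-y\|^2\le\tfrac4c\,\mathrm{KL}(\mu'\|\mu).$$

*Proof.* Let $\lambda''$ be the midpoint of $\lambda$ and $\lambda'$, and let $x'',x,x'$ be the corresponding minimisers. By strong convexity of the models and convexity of $h$, every $s\in\mathbb R^n$ satisfies

$$\begin{aligned}\varphi(\lambda'')-\tfrac12(\varphi(\lambda)+\varphi(\lambda'))&\ge\tfrac L4\big(\|x''-x\|^2+\|x''-x'\|^2\big)\\&\ge\tfrac L8\|x-x'\|^2\ \ge\ \tfrac12\langle s,x-x'\rangle-\tfrac{\|s\|^2}{2L}.\end{aligned}$$

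Theorem 2.1 then gives

$$\mathbb E_\mu e^{c\langle s,x(\lambda)-y\rangle}\cdot\mathbb E_\mu e^{-c\langle s,x(\lambda)-y\rangle}\le e^{c\|s\|^2/L}.$$

The second factor is at least one by Jensen's inequality. The entropy inequality $\mathbb E_{\mu'}g\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^g$ now yields

$$c\langle s,\mathbb E_{\mu'}x(\lambda)-y\rangle\le\mathrm{KL}(\mu'\|\mu)+c\|s\|^2/L .$$

Take $s=\frac L2(\mathbb E_{\mu'}x(\lambda)-y)$. □

**Lemma 4.3.** *Consider one step of a round, and mark the preceding state by $\circ$. Then*

$$\Gamma(y^\circ)\le4(\Phi^\circ-\Phi)+\frac{4\log m}c .$$

*Proof.* Put $y_i=\mathbb E_{\mu_i}x^\circ(\lambda)$. The point $x^\circ(\lambda)$ lies in the new polytope, so strong convexity gives

$$\varphi^\circ(\lambda)-\varphi(\lambda)\ge\sum_i\lambda_i\Big((q_i^\circ-q_i)(x^\circ(\lambda))+\tfrac L2\|x^\circ(\lambda)-x(\lambda)\|^2\Big).$$

Each $q_i^\circ-q_i$ is affine. Jensen's inequality under each $\mu_i$ therefore gives

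$$\mathbb E_\mu(\varphi^\circ-\varphi)\ge\sum_i\bar\lambda_i(q_i^\circ-a_i)(y_i)\ge0,\tag{8}$$

where the last inequality is Lemma 4.1(a).

The function $q_i^\circ-a_i$ is a nonnegative quadratic with Hessian $LI$. Together with Lemma 4.2 for the old state, this implies

$$\begin{aligned}(q_i^\circ-a_i)(y^\circ)&\le2(q_i^\circ-a_i)(y_i)+L\|y_i-y^\circ\|^2\\&\le2(q_i^\circ-a_i)(y_i)+\tfrac4c\,\mathrm{KL}(\mu_i\|\mu^\circ).\end{aligned}\tag{9}$$

Directly from the densities,

$$\sum_i\bar\lambda_i\mathrm{KL}(\mu_i\|\mu^\circ)=\mathrm{KL}(\mu\|\mu^\circ)+\mathbb E_\mu\sum_i\lambda_i\log\frac{\lambda_i}{\bar\lambda_i}\le\mathrm{KL}(\mu\|\mu^\circ)+\log m,$$

$$\Phi^\circ-\Phi=\mathbb E_\mu(\varphi^\circ-\varphi)+\tfrac1c\,\mathrm{KL}(\mu\|\mu^\circ).$$

Finally, $\Gamma\le\sum_i\bar\lambda_i(q_i^\circ-a_i)$, because the tangent of $f_i$ lies below $f_i\le q_i^\circ$. Average (9) with weights $\bar\lambda_i$, and use (8) and the last two displays. □

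**Theorem 4.4.** *Under Assumption 2, Algorithm 2 returns $x\in S$ with $f(x)\le f^*+\epsilon$. It makes $O(1+\sqrt{LD^2/\epsilon})$ first-order calls and $O(LD^2/\epsilon+m\log(B/\epsilon))$ calls to the oracle for $S$.*

*Proof.* **Step 1: a lower bound on the potential.** The models are majorants and $V\subseteq S$. Hence $M\ge f^*$ and $\varphi-f^*\ge-B$. In every stage, $cB\le336\cdot2^JR$. Lemma 2.2(b) gives

$$c(\Phi-f^*)\ge-m-m\log(1+336\cdot2^JR/m)\ge-9R.\tag{10}$$

Within a stage, $\Phi$ never increases. By Lemma 3.2, each positive call lowers $c\Phi$ by at least $1/6$. Thus Correct always stops.

**Step 2: one accelerated step.** Let $u^+$ be the updated value of $u$. Lemma 4.1(a), applied to $q_i^z$, shows that $\Gamma+\frac L2\|\cdot-z\|^2\ge0$. Minimising this function gives $\Gamma(z)\ge\|\nabla\Gamma\|^2/(2L)$. Lemma 4.1(b) gives $\Gamma(x^*)\le f^*-M+2\eta$. As $\Gamma$ is affine,

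$$\begin{aligned}\tfrac{\theta^2L}2\big(\|u^+-x^*\|^2-\|u-x^*\|^2\big)&=\tfrac{\|\nabla\Gamma\|^2}{2L}-\theta\langle\nabla\Gamma,u-x^*\rangle\\&\le(1-\theta)\Gamma(y^\circ)+\theta\,\Gamma(x^*)\\&\le4(\Phi^\circ-\Phi)+\tfrac{4\log m}c-\theta(M-f^*-2\eta).\end{aligned}\tag{11}$$

The last line uses Lemma 4.3 and $\theta<1$, which holds whenever a round is run.

**Step 3: the level satisfies $\tau\le f^*$.** We argue by induction. Suppose first that $\eta\ge LD^2$. Lemma 4.1 gives

$$M-2\eta\le\sum_i\bar\lambda_iq_i^{x_0}(x^*)-h(\bar\lambda)\le f^*+\eta,$$

so $\tau=M-3\eta\le f^*$.

Now suppose that $\eta<LD^2$. At the start of the stage,

$$\max\{\Phi,f^*\}\le M\le\tau+12\eta\le f^*+12\eta.\tag{12}$$

By (10), the total decrease of $\Phi$ during the stage is at most $12\eta+9R/c\le15\eta/\omega$. Sum (11) over a failed round, and let $M_1,\dots,M_N$ be the successive values of $M$. We get

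$$\frac1N\sum_kM_k-f^*\le2\eta+\frac{60\eta}{\omega\theta N}+\frac{4\log m}{c\theta}+\frac{\theta LD^2}{2N}\le5\eta .$$

For the third term we used $c\ge8\sqrt m/(\eta\theta)$, which follows from the arithmetic–geometric mean inequality. Every $M_k$ exceeds $\tau+6\eta$, so $f^*>\tau+\eta$. The update of $\tau$ is therefore valid. By (12), a stage has at most 12 rounds.

By the minimax theorem, the output satisfies $f(x)\le M\le\tau+\delta_J\le f^*+\epsilon$.

**Step 4: counting calls.** Each stage with $\eta<LD^2$ makes at most

$$12N=O\big(2^{-(J-j)/4}\sqrt{LD^2/\epsilon}\big)$$

first-order calls. The other stages make none. Summing over $j$, and adding the call at $x_0$, gives the first bound.

Let $c_j$ be the value of $c$ in stage $j$, and regard the initial state as the end of stage 0. The potential $c(\Phi-f^*)$ starts at most $c_0\delta_0$. On entering stage $j$ it rises by at most $2c_j\delta_j$, because $\varphi-f^*\le\delta_{j-1}$ at that moment. Since $\sum_{j=0}^Jc_j\delta_j=O(R)$, Step 1 bounds the number of positive calls by $O(R)$.

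There is one negative call for each run of Correct. Their number is $J+O(\sqrt{LD^2/\epsilon})=O(R)$. □

**Corollary 4.5.** *Suppose both levels of (1) satisfy Assumption 2, with $m$ functions in total. Then an $\epsilon$-solution can be found within the two bounds of Theorem 4.4, each multiplied by $O(\log(B/\epsilon))$.*

*Proof.* We use bisection, as Zhang et al. [26] do. First minimise $f_{\rm lower}$ to accuracy $\epsilon/4$, and let $\beta$ be the value found. For $\tau\in[0,B]$, the function $\max\{f_{\rm upper}-\tau,f_{\rm lower}-\beta\}$ satisfies Assumption 2 after adding $B$, with range $2B$. This follows from the construction in (4).

Minimise this function to accuracy $\epsilon/4$, and accept $\tau$ if the value found is at most $\epsilon/4$. Every $\tau\ge f^*_{\rm upper}$ is accepted. Bisection therefore finds an accepted $\tau\le f^*_{\rm upper}+\epsilon/2$, and the corresponding point is an $\epsilon$-solution. □

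## 5 Optimality of the Oracle Complexity

The hard instances adapt the simplex example of [15, 18] and the nested construction of Nemirovski and Yudin [22]. We analyse them by uncovering random signs, in the spirit of [3].

**Theorem 5.1.** *Let $m\ge2$, $C\le8B$ and $0<\epsilon\le B/256$. Suppose that a randomised algorithm makes at most $K$ LMO calls and, on every instance satisfying Assumption 1, returns an $\epsilon$-solution with probability at least $2/3$. Then*

$$K\ge\frac16\max\Big\{\Big(\frac C{8\epsilon}\Big)^{1/\nu}-2,\ \ (m-1)\Big(\Big\lfloor\log_{16}\frac B\epsilon\Big\rfloor-1\Big)\Big\}.$$

*This holds even if $f_{\rm upper}$ is constant and the functions are known in advance.*

*Proof.* We give two constructions. Each is an ordered list of points: some fixed points, then $N$ points determined by uniform random signs $\sigma\in\{\pm1\}^N$, and finally a point $v_*$. Let $S_\sigma^+$ be the convex hull of the list, and let $S_\sigma$ be the hull without $v_*$. The oracle returns the first minimiser in the relevant list.

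Both constructions have the following properties.

1. $\min_{S_\sigma}f_{\rm lower}>f_{\rm lower}(v_*)+\epsilon$.
2. Each query can be processed by uncovering new signs one at a time. The choice of the next sign depends only on the query and the known signs, and at least one of its two values stops the process. If the process stops, the known signs determine the answer, which is the same for $S_\sigma$ and $S_\sigma^+$.

These properties imply $K\ge N/6$. Indeed, each query uncovers at most two signs in expectation, so all signs become known with probability at most $2K/N$. Outside that event the algorithm has the same output on both sets. By property 1, this output is wrong for at least one of them. Adding the two success probabilities gives $4/3\le1+2K/N$.

**The curvature term.** Let $N=\lceil(C/8\epsilon)^{1/\nu}\rceil-2$, which we may assume positive. In $\mathbb R^{N+1}$ take the list

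$$x_0=e_0,\quad\sigma_1e_1,\ \dots,\ \sigma_Ne_N,\quad v_*=0,$$

and let $\mathcal L_{\rm lower}(x,p)=\frac C8\sum_i|x_i|^{1+\nu}$. The first-order Taylor remainder of $|\cdot|^{1+\nu}$ for an increment $s$ is at most $2^{1-\nu}|s|^{1+\nu}$. The hulls lie in the unit $\ell_1$ ball, so (2) holds and the values lie in $[0,B]$. Property 1 holds because the minimum over $S_\sigma$ is $\frac C8(N+1)^{-\nu}>\epsilon$.

For a query vector $g$, uncover the unknown signs in decreasing order of $|g_i|$, breaking ties by list order. Stop when $\sigma_ig_i=-|g_i|$. The oracle prefers the point $\sigma_ie_i$ to $v_*$ and to every point whose sign is still unknown. This gives property 2.

**The dimension term.** Let $d=m-1$, $k=\lfloor\log_{16}(B/\epsilon)\rfloor-1$ and $N=dk$. Identify $(a,b)\in\mathbb R^d\times\mathbb R$ with the affine function $p\mapsto b+\langle a,p\rangle$. Put

$$P_{\rm lower}=[-1,1]^d,\qquad\mathcal L_{\rm lower}((a,b),p)=\tfrac B4\big(2+b+\langle a,p\rangle\big).$$

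For $i\le d$ and $0\le l\le k$, let $s_{il}=\sum_{j=1}^l\sigma_{ij}4^{-j}$. The list consists of:

- the fixed functions $1\pm p_i$, whose average is $x_0$;
- the functions $v_{il}(p)=\sigma_{il}4^{-l}(p_i-s_{i,l-1})-\frac1216^{-l}$, for $1\le l\le k$;
- the constant function $v_*=-\frac1216^{-k}$.

All these points satisfy $\|a\|_1\le1$ and $|b|\le1$, so Assumption 1 holds.

Let $p^*=(s_{ik})_i$. Since $\sigma_{il}(p_i^*-s_{i,l-1})\ge\frac234^{-l}$, every listed function except $v_*$ is positive at $p^*$. Hence $f_{\rm lower}\ge B/2$ on $S_\sigma$, whereas

$$f_{\rm lower}(v_*)=\tfrac B2-\tfrac B816^{-k}\le\tfrac B2-2\epsilon .$$

This proves property 1.

Consider a query $(a,b)\mapsto\langle g,a\rangle+g_0b$. If $g_0\le0$, a fixed point is a minimiser and no sign is needed. Otherwise the query asks for the listed function that is smallest at $p=g/g_0$. Define

$$\underline v_{il}=-4^{-l}|p_i-s_{i,l-1}|-\tfrac1216^{-l}.$$

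Then $\underline v_{il}\le v_{il}(p)$, with equality for at least one value of $\sigma_{il}$. Also $\underline v_{il}\le v_*$, and

$$\underline v_{i,l+1}\ge-4^{-l-1}|p_i-s_{i,l-1}|-\tfrac9{32}16^{-l}>\underline v_{il}.$$

For each $i$, consider the first unknown sign $\sigma_{il}$, if there is one. The corresponding number $\underline v_{il}$ is known. Uncover the sign for which this number is smallest, breaking ties by list order. Stop if $v_{il}(p)=\underline v_{il}$, and repeat otherwise. At a stop, the oracle prefers $v_{il}$ to $v_*$ and to every function that is still unknown. This gives property 2. □

**Remark 5.1.** The linear dependence on $m$ persists for maxima of finitely many functions. Let $d$ be a power of two, and let $H$ be a $d\times d$ Hadamard matrix. Consider the $2d$ affine functions $b\pm\sqrt d\,(Ha)_i$. Their maximum is at least $b+\sqrt d\|a\|_2\ge b+\|a\|_1$, and it equals $b$ at $a=0$. On the sets above, each is at most $2\sqrt d$ in absolute value.

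After rescaling, the second construction applies with $B/\sqrt d$ in place of $B$. For $\nu=1$, the first construction is already Euclidean. Thus the number of oracle calls in Theorem 4.4 is optimal when $m\ge2$, $LD^2\le B$ and $\epsilon\le B/(256m)$. The number of first-order calls matches the classical lower bound for a single smooth function in high dimension [22].

## 6 Conclusion

For $m\ge2$, $C\le8B$ and $\epsilon\le B/256$, the linear oracle complexity of (1) under Assumption 1 is

$$\Theta\Big((C/\epsilon)^{1/\nu}+m\log(B/\epsilon)\Big),$$

with constants depending only on $\nu$. The first term is the cost of one smooth problem, and the second is the cost of one cutting-plane search. With a cache, each is paid once.

These are oracle bounds, and we have not analysed the arithmetic cost of approximating the integrals. We also leave open how many gradients are needed alongside this bound in non-Euclidean norms, and how far the extra logarithm in Corollary 4.5 can be reduced.
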